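# THE $n^{-2/(d+4)}$ BARRIER FOR THE MINIMAX $L_1$-RISK OF CONTRACTIVE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a density estimator *contractive* if replacing one of the $n$ observations moves it by at most $2/n$ in $L_1$. We prove that contractive estimators on $\mathbf R^d$, linear or not, have minimax $L_1$-risk of exact order $n^{-2/(d+4)}$ even for the normal densities $\mathcal N(m,\sigma^2I)$ with $(m,\sigma)$ in a ball. For this family, and for sufficiently large Hölder balls of order $\beta>2$, we find the minimax rate when $2/n$ is relaxed to $2(1+\varepsilon)/n$, $0\le\varepsilon\le1$. It is attained by corrected spline estimators. We also prove that linear, density-valued estimators can have risk $o(n^{-2/5})$ at two given densities if and only if the likelihood ratio has a singular distribution.

## 1. Introduction

Fix $r\ge2$ and let $N^{(r)}$ be the B-spline of order $r$ with knots $0,\dots,r$. For $h>0$ and $i\in\mathbf Z^d$ put $N_{i,h}(x)=\prod_jN^{(r)}(x_j/h-i_j)$. Ciesielski's kernel ([4], [5]) and the spline estimator based on an i.i.d. sample $X_1,\dots,X_n$ are

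$$Q_h(x,y)=h^{-d}\sum_iN_{i,h}(x)N_{i,h}(y),\qquad f_{n,h}(x)=\frac1n\sum_{j=1}^nQ_h(x,X_j).$$

The corresponding operator satisfies

$$\|Q_hg-g\|_1\le Ch^2\|D^2g\|_1,\qquad 0<h<1.\tag{1.1}$$

This follows by applying Ciesielski's inequality ([16], Lemma 2) in each variable. Consequently $f_{n,h}$ attains the $L_1$-risk $O(n^{-2/(d+4)})$ at smooth densities with light tails.

For $d=1$, Krzykowski [16] showed that $f_{n,h}$ is never unbiased, and that its consistency at one density implies exponential consistency at all densities. The kernel version of the second result is due to Devroye [7].

Exponential convergence has a simple general source. By an *estimator* we mean a measurable map $T:(\mathbf R^d)^n\to L_1$. Define its *sensitivity* by

$$\Lambda(T)=\frac n2\,\sup\|T(X)-T(X')\|_1,$$

where the supremum is over samples differing in one observation. For $J=\|T-f\|_1$, the bounded difference inequality gives $\Pr\{J>EJ+t\}\le\exp\{-nt^2/(2\Lambda(T)^2)\}$ (cf. [8]). Up to normalization, $\Lambda$ is the usual sensitivity of privacy theory [10] and is akin to uniform stability in learning theory [3].

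A coupling of two samples gives $\|E_fT-E_gT\|_1\le\Lambda(T)\|f-g\|_1$. Hence consistency at two densities forces $\liminf\Lambda\ge1$. We call $T$ *contractive* if $\Lambda(T)\le1$.

Every *bona fide linear* estimator

$$T(x)=\frac1n\sum_{j=1}^nK(x,X_j),\qquad K\ge0,\quad\int K(x,y)\,dx=1,\tag{1.2}$$

is contractive. This covers splines, histograms and nonnegative kernels. By the Crandall–Tartar lemma [6], so is any estimator obtained by applying an order-preserving and mass-preserving map to the empirical measure. Grenander's estimator is a nonlinear example.

We ask whether some contractive estimator converges faster than the spline estimator, and how much sensitivity a faster rate costs.

The closest earlier result is that of Devroye and Penrod [9]. On the line, kernel estimators with a bounded, even, compactly supported, nonnegative kernel cannot improve on $n^{-2/5}$ at any density. Positivity alone is no obstacle for nonlinear estimators ([1], [12]). Deterministic relatives of our question are Korovkin's theory of positive linear operators, its version for linear $L_1$-contractions [2], and the accuracy barrier for monotone difference schemes [14]. We know of no earlier saturation theorem for all contractive estimators.

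## 2. The theorems

For a class $\mathcal F$ of densities and $0\le\varepsilon\le1$, let

$$\mathcal R_n(\mathcal F,\varepsilon)=\inf_{\Lambda(T)\le1+\varepsilon}\ \sup_{f\in\mathcal F}E_f\|T-f\|_1,\qquad\bar\varepsilon=\max\{\varepsilon,\,n^{-2/(d+4)}\}.$$

We consider two kinds of classes.

- $\mathcal G_\Theta$ consists of the densities of $\mathcal N(m,\sigma^2I)$ with $(m,\sigma)\in\Theta$, where $\Theta\subset\mathbf R^d\times(0,\infty)$ is a closed ball of positive radius.
- $\mathcal H_{\beta,M}$ consists of the densities that vanish outside $[0,1]^d$ and whose Hölder norm of order $\beta$ on $\mathbf R^d$ is at most $M$. Here $\beta>2$ and $M\ge M_0(\beta,d)$, a sufficiently large constant.

**Theorem A.** *For all $n\ge1$ and $0\le\varepsilon\le1$, with constants depending only on the class,*

$$\mathcal R_n(\mathcal G_\Theta,\varepsilon)\asymp n^{-1/2}\,\bar\varepsilon^{\,-d/4},\qquad
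\mathcal R_n(\mathcal H_{\beta,M},\varepsilon)\asymp n^{-\frac{\beta}{2\beta+d}}\ \bar\varepsilon^{\,-\frac{(\beta-2)d}{4\beta+2d}}.$$

*The upper bounds are attained by estimators whose values are densities. For $\varepsilon=0$ both rates equal $n^{-2/(d+4)}$ and are attained by $f_{n,h}$.*

In particular, for a sequence $\varepsilon_n\in[0,1]$ the following are equivalent:

(i) $n^{2/(d+4)}\varepsilon_n\to\infty$;

(ii) $\mathcal R_n(\mathcal F,\varepsilon_n)=o(n^{-2/(d+4)})$ for one of the above classes;

(iii) the same holds for all of them.

Moreover, the unconstrained minimax rates are attainable if and only if $\liminf\varepsilon_n>0$.

A bound valid at every single density is impossible, because constant estimators are contractive. For the estimators (1.2), however, two densities already produce a barrier.

Let $f,g$ be arbitrary densities on $\mathbf R^d$. Put $\bar f=(f+g)/2$ and $L=f/(f+g)$, with $0/0=0$. Let $\kappa$ be the distribution of $L$ under $\bar f$, and let $\kappa'$ be the density of its absolutely continuous part. Set

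$$\Gamma=\int_0^1\kappa'(u)^{3/4}\,du.$$

Given knots $0=t_0<\dots<t_k=1$, let $N_0,\dots,N_k$ be the piecewise linear B-splines with $N_i(t_j)=\delta_{ij}$, and let $p_i=\int N_i\,d\kappa$. The analogue of Ciesielski's kernel in the variable $L$ is

$$Q(x,y)=\sum_i\frac{\bar f(x)N_i(L(x))}{p_i}\,N_i(L(y)).\tag{2.1}$$

When $p_i=0$, the fraction is read as $\bar f(x)$.

Write $R(T)=E_f\|T-f\|_1+E_g\|T-g\|_1$, and let $R_n$ be the infimum of $R(T)$ over all estimators (1.2).

**Theorem B.** *There are absolute constants $c,C>0$ such that the following holds for all densities $f,g$.*

(a) *For every $n$ there are knots for which the estimator with kernel* (2.1) *has $R(T)\le C(R_n+n^{-1/2})$.*

(b) $\ c\,\Gamma^{4/5}\le\liminf n^{2/5}R_n\le\limsup n^{2/5}R_n\le C\,\Gamma^{4/5}$.

*In particular, $R_n=o(n^{-2/5})$ if and only if $\kappa$ is singular with respect to Lebesgue measure.*

Suppose $f\ne g$ are positive and of class $C^1$. Then $\nabla L\ne0$ on some open set, so $\Gamma>0$. Thus *a sequence of estimators* (1.2) *has risk $o(n^{-2/5})$ at no more than one positive $C^1$ density.*

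The kernel (2.1) depends on $f$ and $g$, and serves to show that the lower bound is exact. The restriction to (1.2) in Theorem B cannot be dropped. Indeed, for $f\ne g$ let $B=\{g>f\}$, and choose the mixture of $f$ and $g$ whose mass on $B$ is nearest to the observed frequency. This estimator is contractive and has risk at most $n^{-1/2}$ at every such mixture.

We now give the auxiliary results. Lemma 4 is the main one, and it applies to more general families than those of Theorem A.

Put $\psi(x)=\min\{x,\sqrt x\}$. This function is increasing and subadditive, $\psi(x)/x$ is nonincreasing, and $a\psi(x)\le\psi(ax)\le\sqrt a\,\psi(x)$ for $0\le a\le1$.

**Lemma 1.** *Let $X_1,\dots,X_n$ be i.i.d.*

(a) *Let $F$ be a symmetric statistic, and let $\Delta$ be its change when $X_n$ is replaced by an independent copy. If $|\Delta|\le8$, then $E|F-EF|\le2\psi(nE|\Delta|)$.*

(b) *If $|\varphi|\le1$ and $S=\sum_j(\varphi(X_j)-E\varphi(X_j))$, then*

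$$\tfrac13\psi\big(n\operatorname{Var}\varphi(X_1)\big)\le E|S|\le4\psi\big(nE|\varphi(X_1)|\big).$$

*Proof.* Replacing the observations one at a time gives $E|F-EF|\le nE|\Delta|$. The Efron–Stein inequality [11] gives $\operatorname{Var}F\le\frac n2E\Delta^2\le4nE|\Delta|$. This proves (a), and hence the upper bound in (b).

With $v=\operatorname{Var}\varphi(X_1)$ we have $ES^4\le3(nv)^2+4nv$. The lower bound follows from $E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}$. ∎

The next lemma combines a correction of Gajek's type [12] with the argument of [6].

**Lemma 2.** *There is an $L_1$-nonexpansive map $P$ from $\{g\in L_1:\int g=1\}$ to the set of densities which fixes every density.*

*Proof.* Fix a positive density $\varphi$ and let $\int g>0$. The function $\lambda\mapsto\int\min(g,\lambda\varphi)$ is continuous, concave and nondecreasing on $[0,\infty)$. It is nonpositive at $0$ and tends to $\int g$, so it has a unique zero $\lambda(g)$.

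Put $Pg=(g-\lambda(g)\varphi)_+$. Then $\int Pg=\int g$, and $Pg=g$ if $g\ge0$. If $g\le g'$, then $\lambda(g')\le\lambda(g)$, so $Pg\le Pg'$. Therefore, for any $g,g'$ with positive integrals,

$$\int(Pg-Pg')_+\le\int\big(P(\max(g,g'))-Pg'\big)=\int(g-g')_+ .$$

Exchange $g$ and $g'$ and add the two inequalities. ∎

Let $p\ge2$, and let $f_\theta$ ($\theta\in\mathbf R^p$, $|\theta|\le1$) be densities on an open set $\mathcal X\subset\mathbf R^d$. Suppose that $\theta\mapsto f_\theta$ is continuously differentiable in $L_1$, and write

$$\nabla_\theta f_\theta=\tau\,w_\theta\,\nu_\theta,\qquad0<\tau\le1,\quad w_\theta(x)\ge0,\quad|\nu_\theta(x)|=1,$$

with $\tau$ constant and $w,\nu$ jointly measurable. Thus $\nu_\theta$ is the direction of the score.

We call the family *regular* if there are $A,s>0$ and a function $\omega$ tending to $0$ at infinity such that, for all $\theta,\theta',x$, all unit vectors $u$ and all $t>0$:

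(R1) $\ |\nu_\theta(x)-\nu_{\theta'}(x)|\le A|\theta-\theta'|$;

(R2) $\ \int|\langle u,\nu_\theta\rangle|\,w_\theta\ge1/A$;

(R3) $\ \int_{\{|\nu_\theta-u|\le t\}}(w_\theta+f_\theta)\le At^s$;

(R4) $\ \int_{\{f_\theta>tw_\theta\}}f_\theta\le\omega(t)$.

Fix a smooth probability density $\chi$ with compact support in the open unit ball of $\mathbf R^p$. In Lemmas 3 and 4 the constants depend only on $p,s,A,\omega,\chi$. In particular, they do not depend on $\tau$.

For a given $\theta$, omit the subscript and put $d\pi=w\,dx$ and $W=\pi(\mathcal X)$. Then $1/A\le W\le2^sA$ and $\int\nu\,d\pi=0$. Hence

$$m_u:=\int\langle u,\nu\rangle_+\,d\pi=\int\langle u,\nu\rangle_-\,d\pi\ge\frac1{2A}.$$

Let $du$ be the uniform probability on the unit sphere, and let $\gamma=\int|u_1|\,du$. For a unit vector $\xi$ we have

$$\int u\operatorname{sgn}\langle u,\xi\rangle\,du=\gamma\xi,\qquad\int2m_u\,du=\gamma W.\tag{2.2}$$

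For $k\in L_1(\pi)$ write $\partial k=k(y)-k(y')$, and define the nonnegative functional

$$\mathcal E(\xi,k)=\int\frac{du}{m_u}\iint\langle u,\nu(y)\rangle_+\langle u,\nu(y')\rangle_-\big(|\partial k|-\operatorname{sgn}\langle u,\xi\rangle\,\partial k\big)\,d\pi(y)\,d\pi(y').$$

**Lemma 3.** *In a regular family, if $k_0$ is a median of $k$ under $\pi/W$, then*

$$\int(k-k_0)_+|\nu-\xi|^2\,d\pi+\int(k-k_0)_-|\nu+\xi|^2\,d\pi\le C\,\mathcal E(\xi,k).$$

*Proof.* As in Cheeger's inequality, we reduce to sets. We have

$$\mathcal E(\xi,k)=\int_{\mathbf R}\mathcal E(\xi,1_{\{k>t\}})\,dt,\qquad\mathcal E(\xi,1_B)=\mathcal E(-\xi,1_{B^c}).$$

Splitting the integral at $k_0$, we see that it suffices to prove

$$\int_B|\nu-\xi|^2\,d\pi\le C\,\mathcal E(\xi,1_B)\qquad\text{when }\pi(B)\le W/2.\tag{2.3}$$

Put $b(u)=m_u^{-1}\int_B\langle u,\nu\rangle_+\,d\pi$. This function takes values in $[0,1]$ and is $C$-Lipschitz. The substitution $(u,y,y')\mapsto(-u,y',y)$ shows that

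$$\mathcal E(\xi,1_B)=4\int_{\langle u,\xi\rangle<0}m_u\,b(u)\big(1-b(-u)\big)\,du.$$

Suppose first that $\pi(B)\le1/(4A)$. Then $b\le1/2$. By (2.2), for a unit vector $\eta$,

$$\int_{\langle u,\xi\rangle<0}\langle u,\eta\rangle_+\,du=\frac\gamma4\big(1-\langle\xi,\eta\rangle\big)=\frac\gamma8|\xi-\eta|^2,$$

and (2.3) follows.

Otherwise both $B$ and $B^c$ have measure at least $1/(4A)$. By (R3), at least half the mass of each lies where $\nu$ is at distance at least $c$ from both $\xi$ and $-\xi$. So the seminorms

$$u\mapsto\int_B|\langle u,\nu\rangle|\,d\pi,\qquad u\mapsto\int_{B^c}|\langle u,\nu\rangle|\,d\pi$$

are at least some $c_1>0$ at unit vectors $u',u''\perp\xi$, respectively. Both are then at least $c_1/2$ at one of $u'$, $u''$, $u'+u''$.

We thus obtain a unit vector $u\perp\xi$ for which $q=(b(u)+b(-u))/2$ lies in $[c,1-c]$. It satisfies

$$b(u)\big(1-b(-u)\big)+b(-u)\big(1-b(u)\big)\ge2q(1-q).$$

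By the Lipschitz property, the integrand in $\mathcal E(\xi,1_B)$ is bounded below on a cap of fixed radius about $u$ or $-u$. Half of this cap lies in the domain of integration. Hence $\mathcal E(\xi,1_B)\ge c$, while the left side of (2.3) is at most $4W$. ∎

**Lemma 4** (information inequality for nearly contractive estimators). *For a regular family there are $c,\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$ and $\Lambda(T)\le1+\varepsilon$, then*

$$R:=\int\chi(\theta)\,E_\theta\|T-f_\theta\|_1\,d\theta\ \ge\ c\min\big\{\tau\varepsilon,\ (n\varepsilon^{s/2})^{-1/2}\big\}.$$

*Proof.* We may assume that $R\le\tau\varepsilon$ and $\varepsilon\le1$. We may also assume that $T$ is symmetric, since averaging over permutations increases neither risk nor sensitivity. Note that $T$ is bounded in $L_1$.

We shall show that $T$ must follow the fluctuations of the sample at resolution $\sqrt\varepsilon$ in the variable $\nu$.

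*Step 1. Choice of $\theta$.* Let $Z=(X_1,\dots,X_{n-1})$ and $k_{x,Z}(y)=nT(Z,y)(x)$. Put

$$b_\theta=E_\theta T-f_\theta,\qquad\delta_\theta=-\tau^{-1}\int\langle\nu_\theta,\nabla_\theta b_\theta\rangle\,dx.$$

Differentiating the product density gives $\nabla_\theta E_\theta T(x)=\tau E_\theta\int k_{x,Z}\,\nu\,d\pi$. Hence

$$E_\theta\iint k_{x,Z}(y)\,\langle\nu(x),\nu(y)\rangle\,d\pi(y)\,dx=W-\delta_\theta.\tag{2.4}$$

The sensitivity bound says that $\int|\partial k_{x,Z}|\,dx\le2(1+\varepsilon)$. By (2.2), the part of $\mathcal E(\xi,k)$ that is linear in $k$ equals $-\gamma\int k\langle\xi,\nu\rangle\,d\pi$. Therefore

$$0\le E_\theta\int\mathcal E(\nu(x),k_{x,Z})\,dx\le\gamma(\varepsilon W+\delta_\theta).\tag{2.5}$$

We integrate by parts in $\theta$, as in the van Trees inequality [13]. By (R1), the map $\theta\mapsto\chi(\theta)\nu_\theta(x)$ is Lipschitz uniformly in $x$. Transferring difference quotients from $b_\theta$ to this map gives

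$$\int\chi(\theta)\,\delta_\theta\,d\theta\le\frac C\tau\int_{\operatorname{supp}\chi}\|b_\theta\|_1\,d\theta .$$

To bound the right side by $R$, we apply this inequality with a fixed smooth probability density $\chi_0$ in place of $\chi$, supported in a closed ball on which $\chi>0$. Since $\|b_\theta\|_1\le E_\theta\|T-f_\theta\|_1$, we get

$$\int\chi_0\,\delta_\theta\,d\theta\le CR/\tau\le C\varepsilon,\qquad\int\chi_0\,E_\theta\|T-f_\theta\|_1\,d\theta\le CR.$$

Also $\delta_\theta\ge-C\varepsilon$ by (2.5). Markov's inequality now provides a $\theta$ with

$$\delta_\theta\le C\varepsilon,\qquad E_\theta\|T-f_\theta\|_1\le CR.\tag{2.6}$$

We fix this $\theta$.

*Step 2. An observation contributes about one unit of mass near its own direction.* Let $K(x,y)$ be $k_{x,Z}(y)$ minus its least median in $y$ under $\pi/W$. Let $M_y$ be the image of the measure $|K(x,y)|\,dx$ under the map $x\mapsto\operatorname{sgn}K(x,y)\,\nu(x)$. It is a positive measure on the sphere, and it depends on $Z$ as well.

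Write $\bar E$ for expectation when $y,y',\dots$ have law $\pi/W$ and are independent of each other and of $Z$. Lemma 3 and (2.5)–(2.6) give

$$\bar E\int|\xi-\nu(y)|^2\,M_y(d\xi)\le C\varepsilon.$$

Let $D\ge1$ be a constant to be chosen, and put $t=D\sqrt\varepsilon$. Let $a(y)$ be the mass of $M_y$ within distance $t$ of $\nu(y)$, and let $e(y)$ be its remaining mass. Both are integrable. Subtracting the median does not change (2.4), because $\int\nu\,d\pi=0$. Thus

$$\bar Ee\le CD^{-2},\qquad\bar E(a+e)\ge1-C\varepsilon.\tag{2.7}$$

Suppose that $\nu(y')$ is farther than $2t$ from both $\pm\nu(y)$. Then the sets of points $x$ that contribute to $a(y)$ and to $a(y')$ are disjoint. Consequently

$$a(y)+a(y')-e(y)-e(y')\le\|K(\cdot,y)-K(\cdot,y')\|_1\le2+2\varepsilon.$$

For each $y$, the excluded points $y'$ have probability at most $Ct^s$, by (R3). With $V_{yy'}=a(y)+a(y')-2$, it follows that

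$$\bar E(V_{yy'})_+\le2\varepsilon+2\bar Ee+Ct^s\,\bar Ea.$$

For small $t$ this first yields $\bar Ea\le C$. Combined with (2.7), it then yields $\bar E|V_{yy'}|\le C(\varepsilon+D^{-2}+t^s)$. Since $2(a(y)-1)=V_{yy'}+V_{yy''}-V_{y'y''}$, we obtain

$$\bar E|a-1|\le C(\varepsilon+D^{-2}+t^s).\tag{2.8}$$

*Step 3. Comparison with spline counts.* Let $H_i$ be the tensor products of piecewise linear B-splines on $\mathbf R^p$ with mesh $\rho=Dt$. On the sphere put $\Phi_i(\xi)=H_i(\xi)-H_i(-\xi)$. The vector $\Phi=(\Phi_i)$ is an odd function, and

$$|\Phi_i|\le1,\qquad\|\Phi\|_{\ell_1}\le2,\qquad\|\Phi(\xi)-\Phi(\eta)\|_{\ell_1}\le C|\xi-\eta|/\rho.$$

Define the random vectors

$$S=n\int\Phi(\nu(x))\,T(x)\,dx,\qquad U=\sum_{j=1}^n\Phi(\nu(X_j)).$$

Since $\Phi$ is odd, the value of $S-U$ at the sample $(Z,y)$ is a function of $Z$ plus

$$\zeta(y)=\int\Phi\,dM_y-\Phi(\nu(y)).$$

We have $\|\zeta\|_{\ell_1}\le Ca/D+2|a-1|+2e$. So (2.7) and (2.8) give

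$$\bar E\|\zeta\|_{\ell_1}\le C(D^{-1}+t^s+\varepsilon).$$

Now draw all observations from $f_\theta$. Let $\Delta$ be the change of $S-U$ when $X_n$ is resampled, and put $u_i=E|\Delta_i|$. The sensitivity bound gives $|\Delta_i|\le6$ and $\|\Delta\|_{\ell_1}\le12$. By (R4), for every $D'>0$,

$$\sum_iu_i\le2E\min\{\|\zeta\|_{\ell_1},12\}\le CD'(D^{-1}+t^s+\varepsilon)+24\,\omega(D').$$

Choose first $D'$, then $D$, and finally $\varepsilon_0$, so that $144\sum_iu_i\le2^{-p-1}$.

Let $v_i=\operatorname{Var}\Phi_i(\nu(X_1))$. By (R3), $v_i\le E|\Phi_i(\nu(X_1))|\le C\rho^s$. If $\rho$ is small, no $H_i$ is positive at two antipodal points of the sphere, and so $\sum_i\Phi_i^2\ge2^{1-p}$. Decreasing $\varepsilon_0$ if necessary, we get

$$\sum_iv_i\ge2^{1-p}-C\rho^s\ge2^{-p}.$$

The set $I=\{i:144u_i\le v_i\}$ therefore satisfies $\sum_{i\in I}v_i\ge2^{-p-1}$. For $i\in I$, Lemma 1 gives

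$$E|S_i-ES_i|\ge\tfrac13\psi(nv_i)-2\psi(nu_i)\ge\tfrac16\psi(nv_i)\ge c\,nv_i\min\{1,(n\rho^s)^{-1/2}\}.$$

On the other hand, (2.6) gives

$$\sum_iE|S_i-ES_i|\le2nE\|T-ET\|_1\le CnR.$$

Since $\rho=D^2\sqrt\varepsilon$ and $\tau\varepsilon\le1$, the lemma follows. ∎

## 3. Proof of Theorem A

We prove the lower and the upper bounds in two lemmas. For $\varepsilon\ge n^{-2/(d+4)}$ define

$$b=\big(n\varepsilon^{(d+4)/2}\big)^{-1/(2\beta+d)}\le1.$$

The asserted rate for $\mathcal H_{\beta,M}$ is then

$$\varepsilon b^\beta=\big(nb^d\varepsilon^{d/2}\big)^{-1/2}.\tag{3.1}$$

**Lemma 5.** *The lower bounds of Theorem A hold.*

*Proof.* Since $\mathcal R_n$ is nonincreasing in $\varepsilon$, we may assume $\varepsilon=\bar\varepsilon$. When $\varepsilon$ exceeds a fixed constant, the assertions reduce to the classical unconstrained bounds $cn^{-1/2}$ and $cn^{-\beta/(2\beta+d)}$. These are given by the two-point method and Assouad's lemma (see [17]). So let $\varepsilon$ be small.

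*Normal densities.* Parametrize $\Theta$, of radius $a$, by the unit ball of $\mathbf R^{d+1}$. With $z=(x-m)/\sigma$,

$$\nabla_\theta f_\theta=\frac a\sigma\,f_\theta\,G(z),\qquad G(z)=(z,\ |z|^2-d),\qquad|G(z)|\asymp1+|z|^2.$$

Take $\tau=1$, $\nu=G/|G|$ and $w=(a/\sigma)|G|f_\theta$. We check regularity.

- (R1) holds because $\nabla_\theta z$ and $\nabla_zG$ are both $O(1+|z|)$.
- (R2) holds by compactness, since $\langle u,G\rangle$ is a nonzero polynomial.
- (R4) holds because $w\ge cf_\theta$.

For (R3), note that $G$ parametrizes the boundary of a convex set containing the origin in its interior. Hence $z\mapsto G/|G|$ is injective. Its Jacobian is $(|z|^2+d)/|G|^{d+1}$. By Gaussian decay, the image of $(w+f_\theta)\,dx$ has a bounded density on the sphere. This gives (R3) with $s=d$.

Lemma 4 now yields the lower bound $c\min\{\varepsilon,n^{-1/2}\varepsilon^{-d/4}\}=cn^{-1/2}\varepsilon^{-d/4}$.

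*Hölder densities.* Fix an integer $k\ge\beta+2$. On $\mathcal X=(0,k)^d$ put

$$\varphi(z)=\prod_jN^{(k)}(z_j),\qquad\nu(z)=d^{-1/2}(\cos2\pi z_j,\ \sin2\pi z_j)_{j\le d}\in\mathbf R^{2d}.$$

The integer translates of $\varphi$ sum to one, so $\int\varphi\,\nu=0$. Hence, for $\tau\le1$,

$$g_\theta=k^{-d}\big(1+\tau\varphi\,\langle\theta,\nu\rangle\big),\qquad|\theta|\le1,$$

is a family of densities.

This family is regular with $s=d$ and $w=k^{-d}\varphi$, uniformly in $\tau$. Indeed, $\nu$ does not depend on $\theta$, its coordinates are linearly independent, and it is a bi-Lipschitz embedding of the torus. Moreover $\varphi>0$ on $\mathcal X$ and $g_\theta\le2k^{-d}$.

Fix a smooth density $f_0$ supported in $[0,1]^d$ and equal to a positive constant on a cube of probability at most $1/2$. Let $M_0$ be its Hölder norm plus one. Divide this cube into $\lceil1/b\rceil^d$ equal cubes $B$, each of probability $q\asymp b^d$.

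Identify each $B$ affinely with $\mathcal X$, and multiply $f_0$ on $B$ by $1+\tau\varphi\langle\theta_B,\nu\rangle$. If $\tau=cb^\beta$ with $c$ small, all the resulting densities belong to $\mathcal H_{\beta,M}$. Give the $\theta_B$ independent prior densities $\chi$.

Fix $B$. Condition on the other parameters, on the set of indices of the observations in $B$, and on the observations outside $B$. All these are independent of $\theta_B$.

By (3.1), $nb^d\ge\varepsilon^{-2}$, so $nq$ is large. By the Berry–Esseen theorem, with probability at least $1/3$ the cube $B$ contains at most $n'=\lfloor nq\rfloor$ observations. On this event, $q^{-1}T|_B$ transported to $\mathcal X$ is an estimator of $g_{\theta_B}$ from $n'$ observations, some of which it may ignore. Its sensitivity is at most

$$\frac{n'}2\cdot\frac{2(1+\varepsilon)}{nq}\le1+\varepsilon.$$

Apply Lemma 4 and sum over $B$. By (3.1), the Bayes risk of $T$ is at least

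$$c\sum_Bq\,\min\big\{\tau\varepsilon,\ (nq\varepsilon^{d/2})^{-1/2}\big\}\ge c\,\varepsilon b^\beta.\qquad∎$$

**Lemma 6.** *The upper bounds of Theorem A are attained by density-valued estimators.*

*Proof.* On either class, for $0<h<1$,

$$E\|f_{n,h}-Q_hf\|_1\le\sum_i\Big(\frac1n\int N_{i,h}f\Big)^{1/2}\le C(nh^d)^{-1/2}.\tag{3.2}$$

If $\varepsilon\le n^{-2/(d+4)}$, take $f_{n,h}$ with $h=\frac12n^{-1/(d+4)}$ and use (1.1).

For larger $\varepsilon$ we correct the bias by means of a pilot estimator $\tilde f$, in the spirit of Tukey's twicing and of [15]. Put

$$T=f_{n,h}+(I-Q_h)\tilde f,\qquad\text{so that}\qquad T-f=(f_{n,h}-Q_hf)+(I-Q_h)(\tilde f-f).$$

Then $\int T=1$. By Lemma 2, $PT$ is a density whose error and sensitivity do not exceed those of $T$. It remains to choose $\tilde f$ and $h$.

*Normal densities.* The probabilities of the half-spaces $\{x_j\le0\}$, $j\le d$, and $\{x_1\le1\}$ determine $\theta=(m,\sigma)\in\Theta$ through a Lipschitz map. Extend it to a Lipschitz map $\mathbf R^{d+1}\to\Theta$, and apply it to the observed frequencies. The resulting $\hat\theta$ satisfies $E|\hat\theta-\theta|\le Cn^{-1/2}$, and one observation changes it by at most $C/n$.

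Take $\tilde f=f_{\hat\theta}$. By (1.1), the map $\theta\mapsto(I-Q_h)f_\theta$ is $Ch^2$-Lipschitz in $L_1$. So $\Lambda(T)\le1+Ch^2$, and the risk is at most $C(nh^d)^{-1/2}$. Choose $h=c\sqrt\varepsilon$.

*Hölder densities.* Let $\tilde f$ be the kernel estimator with bandwidth $b$ and a smooth, compactly supported kernel of order greater than $\beta$. By (1.1), $\Lambda(T)\le1+C(h/b)^2$. The usual bias and variance bounds give

$$E\|D^2(\tilde f-f)\|_1\le C\big(b^{\beta-2}+b^{-2}(nb^d)^{-1/2}\big).$$

Choose $h=cb\sqrt\varepsilon$. By (1.1), (3.1) and (3.2), the risk is at most $C\varepsilon b^\beta$. ∎

## 4. Proof of Theorem B

In this section all constants are absolute. For $0\le a<b\le1$ put

$$e(a,b)=\int_{(a,b)}\frac{(u-a)(b-u)}{b-a}\,d\kappa(u).$$

This quantity is continuous in $b$, nondecreasing under inclusion of intervals, and at most $\frac14(b-a)\,\kappa((a,b))$.

Given $\delta>0$, start from $t_0=0$. Let $t_{i+1}$ be the least $b$ with $e(t_i,b)=\delta$, or $1$ if there is no such $b$. The construction ends at some $t_k=1$.

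Write $I_i=(t_i,t_{i+1}]$, $l_i=t_{i+1}-t_i$ and $\kappa_i=\kappa(I_i)$. Then

$$l_i\kappa_i\ge4\delta\qquad\text{for }i\le k-2.\tag{4.1}$$

Define

$$V_n(\delta)=\frac1n\sum_{i\le k-2}\psi(n\kappa_i).$$

**Lemma 7.** *With these knots, the estimator with kernel* (2.1) *satisfies $R(T)\le C(\delta+V_n(\delta)+n^{-1/2})$.*

*Proof.* Put $e_i=e(t_i,t_{i+1})$ and $e_{-1}=e_k=0$. Direct computation gives

$$\int(u-t_i)N_i(u)\,d\kappa(u)=e_i-e_{i-1}.$$

We have $Q\bar f=\bar f$ and $L=\sum_it_iN_i(L)$. Hence

$$\|Q(L\bar f)-L\bar f\|_1\le\sum_{i=0}^k|e_i-e_{i-1}|\le2\delta.$$

Since $f=2L\bar f$ and $g=2\bar f-f$, both biases are at most $4\delta$.

Since $f,g\le2\bar f$, Lemma 1(b) bounds each stochastic error by $8n^{-1}\sum_i\psi(np_i)$. For $0<i<k$ we have $p_i\le\kappa_{i-1}+\kappa_i$, and every single term $\psi(np_i)$ is at most $\sqrt n$. So the stochastic errors are at most $C(V_n(\delta)+n^{-1/2})$. ∎

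**Lemma 8.** *There is a constant $C_1$ such that, if $T$ has the form* (1.2)*, $\delta>0$ and $\delta\ge C_1R(T)$, then $V_n(\delta)\le C(R(T)+n^{-1/2})$.*

*Proof.* Put $R=R(T)$. Draw $Y$ from $\bar f$ and then $Y'$ from $K(\cdot,Y)$. Let $U=L(Y)$ and $U'=L(Y')$. For $u\in[0,1]$, let $S_u$ be the event that exactly one of $U,U'$ exceeds $u$.

Since $(L-u)\bar f=\frac12((1-u)f-ug)$, and bias is at most risk,

$$E\big[|U-u|\,1_{S_u}\big]=\int_{\{L>u\}}(I-K)\big((L-u)\bar f\big)\le R/2.$$

Let $0<\eta<1/5$ and $C_1=\eta^{-2}$. For $i\le k-2$ it follows that

$$\Pr(S_u)\le\frac R{2\eta l_i}+\Pr\{|U-u|<\eta l_i\}.$$

By (4.1), the first term is at most $\eta\kappa_i$. The average of the second term over the middle half of $I_i$ is at most $4\eta\kappa_i$. So there is a point $u_i\in I_i$ with $\Pr(S_{u_i})\le5\eta\kappa_i$.

The points $u_i$ divide $[0,1]$ into right-closed intervals $B_0,\dots,B_{k-1}$. Their masses $q_i=\kappa(B_i)$ satisfy $\kappa_i\le q_i+q_{i+1}$. Write

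$$\int_{\{L\in B_i\}}K(x,y)\,dx=1_{B_i}(L(y))+\zeta_i(y).$$

Then $|\zeta_i|\le1$ and $E|\zeta_i(Y)|\le\Pr(S_{u_{i-1}})+\Pr(S_{u_i})$, where terms with undefined indices are omitted.

Let $\sigma=E_{\bar f}\|T-E_{\bar f}T\|_1$. At most one $q_i$ exceeds $1/2$, so Lemma 1(b) gives

$$\sigma\ge\frac1n\sum_i\Big(\tfrac13\psi\big(nq_i(1-q_i)\big)-4\psi\big(nE|\zeta_i(Y)|\big)\Big)\ge\Big(\frac1{12}-8\sqrt{5\eta}\Big)V_n(\delta)-n^{-1/2}.$$

Fix $\eta$ so that the last coefficient is positive.

It remains to bound $\sigma$. A sample from $\bar f$ consists of a binomial$(n,\frac12)$ number $J$ of observations from $f$ and $n-J$ observations from $g$. The expected norm of a sum of independent centered vectors does not decrease when summands are added. Therefore

$$\sigma\le E_f\|T-E_fT\|_1+E_g\|T-E_gT\|_1+2E\big|J/n-\tfrac12\big|\le2R+n^{-1/2}.\qquad∎$$

**Lemma 9.** *If $\delta=an^{-2/5}$ with $a>0$ fixed, then*

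$$(6a)^{-1/4}\,\Gamma\le\liminf n^{2/5}V_n(\delta)\le\limsup n^{2/5}V_n(\delta)\le a^{-1/4}\,\Gamma.$$

*Proof.* For almost every $u\in(0,1)$ with $\kappa'(u)>0$, the variation of the measure $\kappa-\kappa'(u)\,dx$ on intervals $I\ni u$ is $o(|I|)$ as $|I|\to0$. Fix such a $u$.

The knot interval $I_i$ containing $u$ shrinks to $u$ as $\delta\to0$. Indeed, $e$ is monotone, and it is positive on every one-sided neighbourhood of $u$. Hence eventually $i\le k-2$, and

$$\delta\sim\kappa'(u)\,l_i^2/6,\qquad\kappa_i\sim\kappa'(u)\,l_i,\qquad n\kappa_i\to\infty.$$

It follows that

$$n^{2/5}\,\frac{\psi(n\kappa_i)}{nl_i}\to(6a)^{-1/4}\kappa'(u)^{3/4}.$$

Fatou's lemma gives the lower bound.

For the upper bound, let $\varphi$ be positive and continuous on $[0,1]$. By (4.1) and Young's inequality,

$$n^{2/5}\,\frac{\psi(n\kappa_i)}n\le a^{-1/4}\kappa_i^{3/4}l_i^{1/4}\le a^{-1/4}\Big(\tfrac34\varphi(t_i)\kappa_i+\tfrac14\varphi(t_i)^{-3}l_i\Big).$$

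The intervals longer than a fixed $l>0$ contribute at most $n^{-1/2}/l$ to $V_n(\delta)$. Letting first $n\to\infty$ and then $l\to0$, we get

$$\limsup n^{2/5}V_n(\delta)\le a^{-1/4}\Big(\tfrac34\int\varphi\,d\kappa+\tfrac14\int\varphi^{-3}\,du\Big).$$

By approximation in $L_1(\kappa+du)$, this inequality extends to Borel functions $\varphi$ bounded away from $0$ and $\infty$. Take $\varphi=1/D$ on a Lebesgue-null set carrying the singular part of $\kappa$. Elsewhere take $\varphi=(\kappa')^{-1/4}$ truncated to $[1/D,D]$. As $D\to\infty$, the bracket tends to $\Gamma$. ∎

We can now finish the proof. Part (a) follows from Lemmas 7 and 8 with $\delta=C_1(R_n+n^{-1/2})$.

Lemmas 7 and 9 give $\limsup n^{2/5}R_n\le C(a+a^{-1/4}\Gamma)$ for every $a>0$. Minimizing over $a$ gives the upper bound in (b).

Finally, let $a>C_1\liminf n^{2/5}R_n$. Along a subsequence, Lemma 8 applies with $\delta=an^{-2/5}$. Lemma 9 then gives $a^{-1/4}\Gamma\le Ca$, that is, $a\ge c\,\Gamma^{4/5}$. This proves the lower bound in (b). ∎
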